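# Partial least squares, Beer's law and optimal prediction: a proof by a telescoping sum

Claude

*Autonomous unpublished manuscript*

Nadler and Coifman proved three theorems on partial least squares (PLS) for a linear mixture of an analyte and k other components. The last and most general states that PLS, trained on an infinite noisy population and run until it stops, has the smallest mean squared error among linear predictors. We derive all three from one observation: each iteration splits the span of the current predictors into the new score and an orthogonal remainder. The terms of the PLS prediction then telescope to the best linear predictor. For noise-free data with a non-zero net analyte signal, this gives zero error within k+1 iterations. If the components also have a non-singular covariance matrix, the regression vector is the scaled net analyte signal. Optimality holds for any noise of finite variance, and the bound k+1 persists for white noise uncorrelated with the components. The proofs use no Krylov spaces, matrix inverses or orthogonality of weights, and they include the cases that the original optimality proof sets aside.

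## 1. INTRODUCTION

A basic task in spectroscopy is to predict a concentration $y$ from a spectrum $\mathbf x$, and partial least squares (PLS) is a standard tool for it [1]. Since PLS is defined by an iteration, it is not evident what its final output is. Nadler and Coifman [2] answered this question for spectra that obey Beer's law. Without noise, PLS reaches zero error in no more iterations than there are components, and its regression vector is proportional to the *net analyte signal* (NAS) [3]. With unstructured noise and an infinite training set, its regression vector minimizes the mean squared error of prediction (MSEP).

Their optimality proof places the optimal vector in the span of the pure spectra, and then shows that the PLS weights fill this span, using the orthogonality of the weights [4]. It is written for the case in which PLS needs as many iterations as there are components.

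The usual general route goes through conjugate gradients and Krylov spaces [5–7]. One shows that PLS performs least squares over the span of its weights, that this span is a Krylov space of the covariance matrix, and that the Krylov space eventually contains the optimal vector. Del Val *et al.* [8] give a recent streamlined account. The earlier argument closest to ours is Helland's recurrence [6,7], which identifies each weight with the residual of the normal equations at the preceding step.

In this paper we give a proof that examines a single iteration and never relates the current weight to the original data. It shows that each term of the PLS prediction is the difference between two consecutive best linear predictors. Summing these differences proves optimality, and the two noise-free theorems follow in a few lines.

The conclusions are known and the tools are classical, so our contribution is only the shorter derivation. Regression by successive orthogonalization is textbook material, as is the agreement of PLS with least squares once the scores exhaust the predictors [9]. The loss of one dimension per deflation is an instance of Wedderburn rank reduction [10], and deflation with general weights was studied by Stocchero [11]. To count iterations under noise we borrow the split of the data into relevant and irrelevant parts [7,12]. That PLS ignores the irrelevant part is shown by means of Krylov vectors in Reference [13].

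Sections 2 and 3 describe the algorithm and the model. Section 4 contains the telescoping argument and the noise-free theorems, and Section 5 treats noisy data. Examples follow in Section 6, and Section 7 compares the proofs.

## 2. THE PLS ALGORITHM

### 2.1. Notation

Boldface letters denote vectors in $\mathbb R^p$. All random variables are mean centered and have finite variance, and we identify those that agree almost surely. They form a vector space with inner product $\mathbb E\{fg\}$, in which orthogonal means uncorrelated. For a random vector $\mathbf x$, let

$$L(\mathbf x)=\{\mathbf h\cdot\mathbf x:\ \mathbf h\in\mathbb R^p\}$$

be the span of its co-ordinates, and let $\Pi(y\,|\,\mathbf x)$ be the orthogonal projection of $y$ onto $L(\mathbf x)$. By Pythagoras' theorem this is the *best linear predictor*: the unique element $f$ of $L(\mathbf x)$ that minimizes $\mathbb E\{(y-f)^2\}$.

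### 2.2. PLS in the population setting

We use the algorithm of Reference [2]. Set $\mathbf x_0=\mathbf x$. For $a=1,2,\ldots$:

1. Form the weight $\mathbf w_a=\mathbb E\{\mathbf x_{a-1}y\}$, and stop if it is zero.
2. Form the score (latent variable) $t_a=\mathbf w_a\cdot\mathbf x_{a-1}$.
3. Form the coefficient $q_a=\mathbb E\{yt_a\}/\mathbb E\{t_a^2\}$.
4. Form the loading $\mathbf p_a=\mathbb E\{\mathbf x_{a-1}t_a\}/\mathbb E\{t_a^2\}$.
5. Deflate: $\mathbf x_a=\mathbf x_{a-1}-t_a\mathbf p_a$.

Since $\mathbb E\{yt_a\}=\|\mathbf w_a\|^2$, the score is non-zero exactly when the weight is. Thus the algorithm continues for as long as its divisions are defined. If it stops after $m$ complete iterations, its prediction is

$$\hat y=\sum_{a=1}^m q_at_a .$$

A new spectrum $\mathbf h\in\mathbb R^p$ is passed through steps 2 and 5 with the stored weights and loadings, and its scores are combined with the stored $q_a$. The result is linear in $\mathbf h$. Writing it as $\mathbf r\cdot\mathbf h$ defines the *regression vector* $\mathbf r$, so that $\hat y=\mathbf r\cdot\mathbf x$.

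When expectations are averages over a finite training set, this is ordinary sample PLS. Everything in Section 4 applies to that case as well.

## 3. A MIXTURE MODEL OF THE INPUT DATA

As in Reference [2], the noise-free and noisy spectra are

$$\mathbf x=y\mathbf v_0+\sum_{i=1}^k u_i\mathbf v_i, \tag{1}$$

$$\tilde{\mathbf x}=\mathbf x+\sigma\boldsymbol\xi . \tag{2}$$

The components $y,u_1,\ldots,u_k$ are random variables with covariance matrix $C$. Their pure spectra $\mathbf v_0,\ldots,\mathbf v_k$ are fixed vectors, and we write

$$S=\mathrm{Span}\{\mathbf v_0,\ldots,\mathbf v_k\}.$$

The noise level is $\sigma\ge0$. We call the noise *unstructured* if $\mathbb E\{\boldsymbol\xi\boldsymbol\xi^{T}\}=I$ and $\boldsymbol\xi$ is uncorrelated with the components. This includes the independent, identically distributed noise of Reference [2].

### 3.1. The net analyte signal

The NAS is what remains of $\mathbf v_0$ after subtracting its orthogonal projection onto $\mathrm{Span}\{\mathbf v_1,\ldots,\mathbf v_k\}$. It is non-zero exactly when $\mathbf v_0$ lies outside that span. In that case set $\mathbf n=\mathrm{NAS}/\|\mathrm{NAS}\|^2$. Then $\mathbf n\cdot\mathbf v_0=1$ and $\mathbf n\cdot\mathbf v_i=0$ for $i\ge1$, so

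$$\mathbf n\in S,\qquad \mathbf n\cdot\mathbf x=y. \tag{3}$$

## 4. ANALYSIS OF THE ALGORITHM

### 4.1. The telescoping sum

The central step does not involve the mixture model.

**Lemma**

*For any random vector $\mathbf x$ and response $y$, centered and of finite variance, PLS stops after $m\le\dim L(\mathbf x)$ iterations, and $\hat y=\Pi(y\,|\,\mathbf x)$.*

**Proof**

Steps 2, 4 and 5 give $t_a\in L(\mathbf x_{a-1})$, $\ \mathbb E\{\mathbf x_at_a\}=\mathbf 0$ and $\mathbf x_{a-1}=t_a\mathbf p_a+\mathbf x_a$. Hence we have the orthogonal sum

$$L(\mathbf x_{a-1})=\mathrm{Span}\{t_a\}\oplus L(\mathbf x_a). \tag{4}$$

As $t_a\neq0$, each iteration lowers the dimension by one, which bounds $m$. Projecting $y$ onto both sides of (4) gives

$$q_at_a=\Pi(y\,|\,\mathbf x_{a-1})-\Pi(y\,|\,\mathbf x_a).$$

Summing over $a$, we obtain $\hat y=\Pi(y\,|\,\mathbf x)-\Pi(y\,|\,\mathbf x_m)$. The last term is zero, because the stopping condition $\mathbb E\{\mathbf x_my\}=\mathbf 0$ says that $y$ is orthogonal to $L(\mathbf x_m)$. □

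The remainder $\mathbf x_m$ need not vanish. For this reason early termination requires no separate treatment.

### 4.2. The number of iterations

**Theorem 1**

*For noise-free data (1) with $\mathbf v_0\notin\mathrm{Span}\{\mathbf v_1,\ldots,\mathbf v_k\}$, PLS stops after at most $k+1$ iterations, with $\hat y=y$.*

**Proof**

By (1), $L(\mathbf x)\subseteq\mathrm{Span}\{y,u_1,\ldots,u_k\}$, so $\dim L(\mathbf x)\le k+1$. By (3), $y\in L(\mathbf x)$, so $\Pi(y\,|\,\mathbf x)=y$. The Lemma gives both claims. □

The error does not vanish before the last iteration, since every omitted term $q_at_a$ has positive covariance $\|\mathbf w_a\|^4/\mathbb E\{t_a^2\}$ with $y$. The zero-error regression vector of Reference [2] is therefore our $\mathbf r$.

### 4.3. The regression vector is the scaled NAS

We need one more property of the algorithm:

$$\textit{if the input takes values in } S, \textit{ then all weights, all deflated inputs and } \mathbf r \textit{ lie in } S. \tag{5}$$

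Indeed, $\mathbf w_a$ and $\mathbf p_a$ are averages of scalar multiples of $\mathbf x_{a-1}$. So if $\mathbf x_{a-1}$ lies in $S$, then so do $\mathbf w_a$, $\mathbf p_a$ and $\mathbf x_a$. A new spectrum $\mathbf h\perp S$ then has zero score at every iteration and is left unchanged by every deflation. Thus $\mathbf r\cdot\mathbf h=0$ for all $\mathbf h\perp S$, that is, $\mathbf r\in S$.

**Theorem 2**

*If, in addition to the assumptions of Theorem 1, $C$ is non-singular, then $\mathbf r=\mathrm{NAS}/\|\mathrm{NAS}\|^2$.*

**Proof**

We finish as in Reference [2]. The vector $\mathbf d=\mathbf r-\mathbf n$ lies in $S$, by (3) and (5). By Theorem 1 and (3),

$$0=\mathbf d\cdot\mathbf x=(\mathbf d\cdot\mathbf v_0)\,y+\sum_{i=1}^k(\mathbf d\cdot\mathbf v_i)\,u_i .$$

Since $C$ is non-singular, all the coefficients $\mathbf d\cdot\mathbf v_j$ vanish. Hence $\mathbf d$ is also orthogonal to $S$, and $\mathbf d=\mathbf 0$. □

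## 5. PLS ON NOISY DATA

We now apply PLS to $(\tilde{\mathbf x},y)$ with an infinite training set. Part (i) below contains the third theorem of Reference [2]. Part (ii) adds the further information that the proof given there provides in its special case.

**Theorem 3**

*Let the data follow (1) and (2), with arbitrary pure spectra and arbitrary $C$.*

*(i) For any noise of finite variance, PLS stops, and its regression vector $\mathbf r$ minimizes $\mathbb E\{(y-\mathbf h\cdot\tilde{\mathbf x})^2\}$ over all $\mathbf h\in\mathbb R^p$.*

*(ii) For unstructured noise, PLS stops after at most $\dim S\le k+1$ iterations, and $\mathbf r\in S$. If also $\sigma>0$, then $\mathbf r$ is the only minimizer.*

**Proof**

(i) By the Lemma, PLS stops with $\mathbf r\cdot\tilde{\mathbf x}=\Pi(y\,|\,\tilde{\mathbf x})$.

(ii) Let $P$ be the orthogonal projection of $\mathbb R^p$ onto $S$, and write

$$\tilde{\mathbf x}=\mathbf z+\mathbf e,\qquad \mathbf z=P\tilde{\mathbf x},\qquad \mathbf e=\sigma(I-P)\boldsymbol\xi .$$

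Then $\mathbb E\{\mathbf ey\}=\mathbf 0$ and $\mathbb E\{\mathbf e\mathbf z^T\}=\sigma^2(I-P)P=0$. Run PLS on $\mathbf z$ and on $\tilde{\mathbf x}$ side by side. Suppose that $\tilde{\mathbf x}_{a-1}=\mathbf z_{a-1}+\mathbf e$, as is the case for $a=1$. Then the two runs have

- the same weight $\mathbf w_a$, because $\mathbb E\{\mathbf ey\}=\mathbf 0$, so both stop or both continue;
- the same $t_a$ and $q_a$, because $\mathbf w_a\in S$ by (5), while $\mathbf e\perp S$;
- the same loading $\mathbf p_a$, because $t_a\in L(\mathbf z)$ by (4), so that $\mathbb E\{\mathbf et_a\}=\mathbf 0$.

Hence $\tilde{\mathbf x}_a=\mathbf z_a+\mathbf e$. By induction the two runs have the same length $m$ and the same regression vector. For the run on $\mathbf z$, the Lemma gives $m\le\dim L(\mathbf z)\le\dim S$, and (5) gives $\mathbf r\in S$.

Finally, any minimizer $\mathbf h$ satisfies $\mathbf h\cdot\tilde{\mathbf x}=\mathbf r\cdot\tilde{\mathbf x}$. Therefore $0=\mathbb E\{((\mathbf h-\mathbf r)\cdot\tilde{\mathbf x})^2\}\ge\sigma^2\|\mathbf h-\mathbf r\|^2$, and $\mathbf h=\mathbf r$ when $\sigma>0$. □

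## 6. EXAMPLES

### 6.1. A noisy system that stops early

Take $k=1$ and unstructured noise. Let the pure spectra be unit vectors with $\mathbf v_0\cdot\mathbf v_1=\gamma$, where $|\gamma|<1$. Let both components have unit variance, with $\mathrm{Cov}(y,u_1)=-\gamma$. Writing $\lambda=1-\gamma^2$, we find

$$\mathbf w_1=\mathbf v_0-\gamma\mathbf v_1,\qquad t_1=\lambda y+\sigma\,\mathbf w_1\cdot\boldsymbol\xi,\qquad q_1=\frac1{\lambda+\sigma^2},\qquad \mathbf p_1=\frac{\mathbf w_1}{\lambda}.$$

Thus $\mathbf w_2=\mathbf w_1-\lambda\mathbf p_1=\mathbf 0$, and PLS stops after one iteration with $\mathbf r=\mathbf w_1/(\lambda+\sigma^2)$. The weights span only a line in the plane $S$, so the spanning argument of Reference [2] does not apply. Theorem 3 shows that $\mathbf r$ is nevertheless optimal.

### 6.2. Unequal noise levels

The bound in Theorem 3(ii) does not extend to arbitrary noise. Take $k=0$, $\mathbf v_0=(1,1)$ and $\mathrm{Var}(y)=\sigma=1$. Let the noise be uncorrelated with $y$ and have covariance $\mathrm{diag}(1,2)$. The normal equations $2r_1+r_2=1$ and $r_1+3r_2=1$ give the optimal vector $(2/5,\,1/5)$, which is not a multiple of $\mathbf w_1=(1,1)$. PLS reaches this vector by Theorem 3(i), but it takes two iterations for a single component.

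### 6.3. Perfectly correlated components

The assumption on $C$ in Theorem 2 cannot be omitted. Take $\mathbf v_0=(1,0)$, $\mathbf v_1=(0,1)$ and $u_1=y\neq0$, without noise. PLS returns $\mathbf r=(1/2,\,1/2)$. This has zero error on the training distribution, but it is not proportional to the NAS, which is $(1,0)$.

## 7. SUMMARY

We have proved the three theorems of Nadler and Coifman directly from the definition of the algorithm, without quoting any earlier result on PLS. The table lists what each argument establishes on its way to optimality.

| Argument | Intermediate facts |
|---|---|
| Original proof [2], for runs of $k+1$ iterations | The optimum lies in $S$. Weights and loadings lie in $S$. The weights are orthogonal. A triangular change of weights expresses the scores in the original data. PLS is least squares on the scores. |
| Krylov spaces [6–8] | PLS is least squares over the span of the weights. That span is a Krylov space. The last Krylov space contains the optimum. |
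| Weight recurrence [6,7] | The scores are mutually orthogonal. The deflated data and the prediction error are residuals of regressions on all earlier scores. Each weight is a residual of the normal equations. |
| This paper | The one-step splitting (4). |

The Krylov description remains the more informative one, since it also characterizes the intermediate regression vectors and the exact number of iterations. Optimality of the final vector needs only Equation (4) and the stopping rule. Beer's law enters afterwards, to bound the number of iterations and to identify the noise-free regression vector with the scaled net analyte signal.
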